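\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}

\title{Thompson Sampling Matches Wald's Sample Size\\ Uniformly over 1-Dimensional Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimality of Thompson Sampling in exponential family bandits is usually stated as a limit, with the family and the instance held fixed. We replace this limit by a two-sided estimate that holds at every horizon, with one absolute constant for all instances and all regular one-dimensional families. Let $h$ be the squared Hellinger distance from a suboptimal arm to the best of $K$ arms, and let $L=\max\{3,\ln(Th)\}$. Let $W$ be the mean time that Wald's log-likelihood ratio between these two arms needs to reach $L$. The expected number of draws of the suboptimal arm lies between $W-C\ln(KL)/h$ and $W+C\ln(L)/h$. This holds for the Jeffreys posterior whenever the Fisher information is log-concave, and for a simple likelihood-ratio sampling rule in every family. The lower bound extends to every algorithm with a crude logarithmic guarantee, and it shows that $W$ cannot in general be replaced by the Lai--Robbins term.
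\end{abstract}

\section{Introduction}

In a $K$-armed bandit problem, a learner repeatedly picks one of $K$ unknown distributions and receives a reward drawn from it. We take these distributions to be $p_{\theta_1},\dots,p_{\theta_K}$, members of a known one-dimensional exponential family whose mean $\mu(\theta)$ is finite and strictly increasing in $\theta$. The arms are numbered so that $\theta_1=\max_a\theta_a$, and several arms may be optimal.

If $N_{a,T}$ is the number of draws of arm $a$ in the first $T$ rounds, the regret is
\[
\cR(T)=\sum_{a}\big(\mu(\theta_1)-\mu(\theta_a)\big)\,\E[N_{a,T}].
\]
Following Lai and Robbins \cite{LR}, an algorithm is called asymptotically optimal if, on every instance and for every suboptimal arm,
\begin{equation}\label{eq:LR}
\lim_{T\to\infty}\frac{\E[N_{a,T}]}{\ln T}=\frac1{\KL(\theta_a,\theta_1)}.
\end{equation}
This says nothing about a given horizon. The time needed for \eqref{eq:LR} to become accurate depends on the gaps, on the position of the arms in the parameter space, and on the family.

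\paragraph{Thompson Sampling}
Thompson Sampling (TS) \cite{Th} draws a parameter for each arm from a distribution built on that arm's rewards, and plays the arm with the largest draw. Classically this distribution is a posterior; as in \cite{Jin}, we keep the name for other sampling distributions. The main theorem of Korda, Kaufmann and Munos \cite{KKM} asserts \eqref{eq:LR} for the Jeffreys posterior. Their finite-time statement has a factor $(1+\epsilon)/(1-\epsilon)$ and an additive constant whose dependence on $\epsilon$ and on the problem is unknown. They leave it open to make that dependence explicit.

\paragraph{Our Contributions}
We determine $\E[N_{a,T}]$ at every horizon, up to an error whose constant depends neither on the instance nor on the family. For a suboptimal arm $a$, let
\[
h_a=1-\int\sqrt{p_{\theta_a}p_{\theta_1}},\qquad L_a=\max\{3,\ln(Th_a)\},
\]
\[
W_a=\E_{\theta_a}\Big[\inf\Big\{n:\ \sum_{s=1}^n\ln\frac{p_{\theta_a}(y_s)}{p_{\theta_1}(y_s)}\ge L_a\Big\}\Big].
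\]
Thus $W_a$ is the expected sample size of Wald's one-sided sequential test \cite{Wald}, run by someone who knows both distributions.

\begin{theorem}\label{thm:intro}
There is an absolute constant $C$ with the following property. Take a regular one-dimensional exponential family, and run TS with either
\begin{itemize}
\item[(i)] the Jeffreys posterior, if the Fisher information is log-concave in the natural parameter, or
\item[(ii)] the likelihood-ratio rule \eqref{eq:rule}, with no further assumption on the family.
\end{itemize}
Then for all $K$ and $T$, all instances and all suboptimal arms $a$,
\begin{equation}\label{eq:main}
-\,C\,\frac{\ln(KL_a)}{h_a}\ \le\ \E[N_{a,T}]-W_a\ \le\ C\,\frac{\ln L_a}{h_a}.
\end{equation}
In case (i), $W_a$ may be replaced by $L_a/\KL(\theta_a,\theta_1)$.
\end{theorem}

Neither algorithm uses the horizon. On a fixed instance, \eqref{eq:main} gives \eqref{eq:LR} with an error $O(\ln\ln T)$ in $\E[N_{a,T}]$. It remains valid when the gaps shrink with $T$, when the parameters approach the boundary, when the variances are unbounded, and when the family changes with $T$. Case (i) includes the full Bernoulli, binomial, Poisson and Gaussian location families.

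The theorem follows from Theorems \ref{thm:upper} and \ref{thm:lower}, which give more. The upper bound holds in every family for every proper prior with a positive continuous density, with a constant that is uniform over compact sets of parameters. The lower bound holds for every algorithm with a crude logarithmic guarantee, so $W_a$ describes the problem and not just TS.

Two examples explain the form of the statement. First, no algorithm satisfies the upper bound in all families with $L_a/\KL$ in place of $W_a$ (Example \ref{ex:three}). Second, the Jeffreys posterior needs some restriction on the family: for exponential rewards it fails even \eqref{eq:LR} (Proposition \ref{prop:exp}). The theorem of \cite{KKM} therefore does not hold in the generality stated there, and we do not use it.

\paragraph{Related Work}
For Bernoulli rewards, \eqref{eq:LR} was proved for TS in \cite{KKM12,AG}. For exponential families, kl-UCB \cite{Cappe} has a finite-time bound with the correct leading term and an instance-dependent remainder of order $\sqrt{\ln T}$. Assuming bounded variances, kl-UCB$^{++}$ \cite{MG} and ExpTS \cite{Jin} satisfy \eqref{eq:LR} and, separately, finite-time bounds that are stated up to constant factors. The finite-time bound of Qin, Jun and Zhang \cite{QJZ} for Exp-KL-MS evaluates the divergence at a shrunken gap, and pays for the shrinkage through further inverse divergences.

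The closest precedent for uniformity is Lai \cite{Lai}. He obtained the sharp constant over ranges of shrinking gaps, for an index policy that knows the horizon, on parameter sets where the variance is bounded above and below. For Gaussian rewards there are sharper finite-time results for index policies \cite{Lat,RZ}. Second-order terms for bounded rewards are studied in \cite{HT15}, and non-asymptotic lower bounds in \cite{GMS}. To our knowledge, matching bounds with a family-free additive error were not known for any algorithm.

We borrow several ideas. The link between bandits and one-sided tests, and the change of measure in our lower bound, go back to \cite{LR,Lai}. Inequality \eqref{eq:AG} is the argument of Agrawal and Goyal \cite{AG}, with a truncation as in Jin et al.\ \cite{Jin}. Sampling by inverting the empirical divergence is the idea of ExpTS \cite{Jin}; our rule uses a different noise distribution. The mechanism behind Proposition \ref{prop:exp} was found by Honda and Takemura \cite{HT14} for Gaussian rewards with unknown variance, and a related divergent integral for exponential rewards is noted in \cite{QJZ}.

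\paragraph{Paper Structure}
Section \ref{sec:prelim} collects the facts we need about exponential families and defines the sampling rules. Section \ref{sec:results} states both bounds and derives the upper bound from two estimates, which are proved in Section \ref{sec:conc}. The appendices contain the remaining proofs, including that of the lower bound.

\section{Exponential Families, Priors and Sampling Rules}\label{sec:prelim}

We consider densities $p_\theta(y)=\exp(\theta S(y)-F(\theta))$ with respect to a reference measure. The parameter ranges over an open interval $\Theta$, on which the Fisher information $F''$ is positive. The family is \emph{regular} if $\Theta$ is the whole natural parameter space; only the lower bound needs this. Under $\bP_\theta$ the observations $y_1,y_2,\dots$ are i.i.d.\ with density $p_\theta$. The log-likelihood
\[
\ell_n(\theta)=\theta\sum_{s\le n}S(y_s)-nF(\theta)
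\]
is concave, and $\KL(\theta,\theta')=F(\theta')-F(\theta)-F'(\theta)(\theta'-\theta)$. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

\paragraph{Hellinger Distance in Exponential Families}
Put
\[
B(\theta,\theta')=-\ln\int\sqrt{p_\theta p_{\theta'}}=\frac{F(\theta)+F(\theta')}2-F\Big(\frac{\theta+\theta'}2\Big),
\qquad h(\theta,\theta')=1-e^{-B(\theta,\theta')}.
\]
Then $\sqrt h$ is a metric and $h\le B\le\KL/2$. Both $h$ and $B$ are continuous, and they increase strictly as one argument moves away from the other.

If an event $E$ depends on the first $n$ observations, then
\[
\big(\sqrt{\bP_\theta(E)}-\sqrt{\bP_{\theta'}(E)}\big)^2\le2\big(1-(1-h)^n\big)\le 2nh,\qquad h=h(\theta,\theta').
\]
For $0<\delta\le1$ we have $1-e^{-\delta/2}\ge\delta(1-e^{-1/2})$, and therefore
\begin{equation}\label{eq:hell}
\bP_{\theta'}(E)\le e^{-\delta}\,\bP_\theta(E)\quad\Longrightarrow\quad\bP_\theta(E)\le 13\,n\,h(\theta,\theta')/\delta^2 .
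\end{equation}
Let $Z_n=\ell_n(\theta)-\ell_n(\theta')$. Markov's inequality applied to $e^{-Z_n/2}$ gives
\begin{equation}\label{eq:chern}
\bP_\theta(Z_n\le z)\le e^{z/2}(1-h)^n\le e^{z/2-nh}.
\end{equation}
Splitting the sum at $n=\lceil z/(2h)\rceil$, we get for $z\ge0$
\begin{equation}\label{eq:occ}
\sum_{n\ge0}\bP_\theta(Z_n\le z)\le\frac{z/2+2}{h}.
\end{equation}

\paragraph{Wald's Sample Size}
For $\theta<\theta'$, let $\tau(z)=\inf\{n\ge0:Z_n\ge z\}$ and $W(z)=\E_\theta[\tau(z)]$. The function $W$ is nondecreasing and vanishes for $z\le0$. The strong Markov property and \eqref{eq:occ} give
\begin{equation}\label{eq:W}
W(z+z')\le W(z)+W(z')\quad(z,z'\in\R),\qquad W(z)\le\frac{z/2+2}{h}\quad(z\ge0).
\end{equation}
We say that $F''$ is \emph{$M$-log-concave} on an interval if $\varphi\le F''\le M\varphi$ there, for some log-concave function $\varphi$. On a compact interval this always holds for some $M$.

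\begin{lemma}\label{lem:wald}
If $F''$ is $M$-log-concave on $[\theta,\theta']$, then for all $z>0$,
\[
0\le W(z)-\frac z{\KL(\theta,\theta')}\le1+\frac{M^2}{h(\theta,\theta')}.
\]
\end{lemma}

\paragraph{Balanced Priors}
For $\theta<v<w$ in $\Theta$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\theta,v,w)=F(\theta)+F(w)-F(v)-F(\theta+w-v)=\int_0^{v-\theta}\!\!\int_0^{w-v}F''(\theta+s+t)\,dt\,ds .
\end{equation}
Integrating the densities shows that
\begin{equation}\label{eq:mgf}
\E_w\big[e^{\ell_n(\theta)-\ell_n(v)}\big]=\E_\theta\big[e^{\ell_n(w)-\ell_n(v)}\big]=e^{-n\Gamma(\theta,v,w)}.
\end{equation}
A prior $\pi$ is a measure, possibly infinite, with a positive continuous density on $\Theta$. We write $\pi[\theta,v]$ for the mass of $[\theta,v]$. The Jeffreys prior has density $\sqrt{F''}$.

\begin{definition}
Let $\kappa\in(0,1]$. A prior is \emph{$\kappa$-balanced} on an interval $I\subset\Theta$ if, for all $\theta<v<w$ in $\Theta$ with $v\in I$,
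\begin{itemize}
\item[(B1)] $\Gamma(\theta,v,w)\ge\kappa\,\pi[\theta,v]\,\pi[v,w]$;
\item[(B2)] $B(\theta,v)\ge\kappa\,\pi[\theta,v]^2$;
\item[(B3)] $\pi[\theta,v]^2\ge\kappa\,h(\theta,v)$, whenever also $\theta\in I$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:bal}
(a) If $F''$ is $M$-log-concave on $\Theta$, the Jeffreys prior is $\frac1{32M}$-balanced on $\Theta$.

(b) In any family, a proper prior is balanced, for some $\kappa$, on each compact interval $I\subset\Theta$.
\end{lemma}

Lemmas \ref{lem:wald} and \ref{lem:bal} are proved in Appendix \ref{app:lemmas}. For a balanced prior, \eqref{eq:mgf}, (B1) and the substitution $s=\pi[v,w]$ give
\begin{equation}\label{eq:right}
\E_\theta\int_{w>v}e^{\ell_n(w)-\ell_n(v)}\,\pi(dw)\le\frac1{n\kappa\,\pi[\theta,v]}\qquad(\theta<v,\ v\in I).
\end{equation}
The integral to the left of $v$ is bounded in the same way. Since the laws $p_\theta$ are equivalent, the posterior is almost surely proper after one observation.

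\paragraph{A Sampling Rule for Every Family}
The next result, proved in Appendix \ref{app:exp}, rules out the Jeffreys posterior as a universal choice.

\begin{proposition}\label{prop:exp}
For exponentially distributed rewards, TS with the Jeffreys prior violates \eqref{eq:LR} on some two-armed instance.
\end{proposition}

We use instead the one-sided likelihood-ratio statistic
\[
\Lambda_n(u)=\sup_{v\in\Theta,\ v\le u}\ell_n(v)-\ell_n(u).
\]
It is almost surely finite (see \eqref{eq:Lam}), and by concavity it is continuous and nondecreasing in $u$. The \emph{likelihood-ratio rule} draws
\begin{equation}\label{eq:rule}
\tilde\theta=\sup\{u\in\Theta:\Lambda_n(u)\le\xi\},\qquad \xi\sim\mathrm{Gamma}(3,1).
\end{equation}
This takes one scalar root search, and the result may be the upper endpoint of $\Theta$. Given the data,
\begin{equation}\label{eq:g}
\bP(\tilde\theta>u)=g(\Lambda_n(u)),\qquad g(z)=(1+z+z^2/2)\,e^{-z}.
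\end{equation}

The shape $3$ has a simple explanation. An unlucky optimal arm has $\Lambda_n>z$ with probability at most $e^{-z}$, and at level $z$ it waits about $1/g(z)$ rounds to be drawn again. So we want $\int_0^\infty e^{-z}/g(z)\,dz<\infty$, and $3$ is the smallest integer shape for which this holds.

\paragraph{Examples and Pseudocode}
Table \ref{tab} lists some standard families. Lemma \ref{lem:bal}(a) also covers every finitely supported family, for some $M$, because there $F''$ is asymptotic to a decaying exponential at each end of $\R$. The Weibull and Pareto models of \cite{KKM} reduce to the last row by a transformation of the observations, and they are covered by the likelihood-ratio rule.

\begin{table}[h]
\[
\begin{array}{|c|c|c|c|}
\hline
\text{Family}&F''(\theta)&\text{Log-concave}&1-h\\ \hline
\text{Bernoulli}(\lambda)&e^\theta/(1+e^\theta)^2&\text{yes}&\sqrt{\lambda\lambda'}+\sqrt{(1-\lambda)(1-\lambda')}\\
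\mathcal N(\lambda,\sigma^2)&\sigma^2&\text{yes}&\exp(-(\lambda-\lambda')^2/(8\sigma^2))\\
\text{Poisson}(\lambda)&e^\theta&\text{yes}&\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2/2)\\
\text{Gamma}(k,\lambda)&k/\theta^2&\text{no}&(2\sqrt{\lambda\lambda'}/(\lambda+\lambda'))^k\\ \hline
\end{array}
\]
\caption{Fisher information and Hellinger affinity in four families.}\label{tab}
\end{table}

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Thompson Sampling.} Play each arm once. Then, in each round $t>K$:
\begin{enumerate}
\item For each arm $b$ independently, draw $\theta_{b,t}$ from the posterior, or by \eqref{eq:rule}, using the rewards of arm $b$ observed so far.
\item Play an arm $a_t$ that maximises $\theta_{b,t}$, breaking ties in any way.
\end{enumerate}}}
\end{center}

\section{Results and Proof of the Upper Bound}\label{sec:results}

\begin{theorem}[\textbf{Upper Bound}]\label{thm:upper}
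Run TS with a prior that is $\kappa$-balanced on $I$, or with the likelihood-ratio rule, in which case set $I=\Theta$ and $\kappa=1$. For all $K$ and $T$, and every arm $a$ such that $\theta_a<\theta_1$ both lie in $I$,
\[
\E[N_{a,T}]\le W_a+\frac C{\kappa^4}\,\frac{\ln L_a}{h_a}.
\]
\end{theorem}

\begin{theorem}[\textbf{Lower Bound}]\label{thm:lower}
Fix a regular family, $K$, $T$ and $\alpha\ge1$. Suppose that an algorithm, which may depend on all of these, satisfies $\E[N_{b,T}]\le L_b^\alpha/h_b$ for every suboptimal arm $b$ of every instance. Then, for every suboptimal arm $a$ of every instance,
\[
\E[N_{a,T}]\ge W_a-C\,\frac{\alpha\ln L_a+\ln K}{h_a}.
\]
\end{theorem}

Theorem \ref{thm:lower} is proved in Appendix \ref{app:lower}. To deduce Theorem \ref{thm:intro}, apply Theorem \ref{thm:upper} with $I=\Theta$ and $\kappa=1/32$ or $\kappa=1$. By \eqref{eq:W} and $L_b\ge3$, both algorithms then satisfy the hypothesis of Theorem \ref{thm:lower} with an absolute $\alpha$. The last sentence of Theorem \ref{thm:intro} is Lemma \ref{lem:wald} with $M=1$.

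\begin{example}[Wald's sample size is needed]\label{ex:three}
Let $T$ be large, $\delta=(\ln T)^{-2}$ and $\delta'=\delta e^{-(\ln T)^4}$. Consider two arms with rewards in $\{0,1,2\}$ and laws
\[
p_{\theta_2}=\Big(\delta,\tfrac23(1-\delta),\tfrac13(1-\delta)\Big),\qquad
p_{\theta_1}=\Big(\delta',\tfrac13(1-\delta'),\tfrac23(1-\delta')\Big).
\]
They belong to the regular family with reference measure $p_{\theta_2}$ and increasing statistic $S=\ln(p_{\theta_1}/p_{\theta_2})$. As $T\to\infty$ we have $h_2\to1-2\sqrt2/3$, $L_2\sim\ln T$ and $\KL(\theta_2,\theta_1)\sim(\ln T)^2$. So the Lai--Robbins term tends to $0$.

However, with probability tending to one the reward $0$ is absent from the first $\lceil L_2/\ln2\rceil$ observations of arm $2$, and every other reward adds at most $\ln 2$ to the log-likelihood ratio. Hence $W_2\ge(1-o(1))\ln T/\ln2$. For fixed $\alpha$ and large $T$, every algorithm in Theorem \ref{thm:lower} has $\E[N_{2,T}]\ge\ln T$.

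A bound $\E[N_{a,T}]\le L_a/\KL(\theta_a,\theta_1)+C\ln(L_a)/h_a$ implies the hypothesis of Theorem \ref{thm:lower}, because $\KL\ge2h$. So no algorithm satisfies it with one constant in all families.
\end{example}

\paragraph{Proof of Theorem \ref{thm:upper}:}
We compare the draws $\theta_{a,t}$ with a sequence of thresholds approaching $\theta_1$. The main point is that, when Wald's test against $\theta_1$ stops, the data already hold nearly all the evidence needed against every threshold.

\paragraph{Step 0: Notation}
We generate in advance an i.i.d.\ sequence of rewards for each arm, and write $\cH_{t-1}$ for the history before round $t$. Let $G_n(u)$ be the probability that the sampling rule returns a value above $u$, given the first $n$ rewards of an arm. Let $U(u)$ be the number of rounds $t\in(K,T]$ in which $\max_b\theta_{b,t}\le u$. Put $\cL(\eta)=\max\{3,\ln(T\eta)\}$, and let $C_\kappa$ stand for $C\kappa^{-4}$.

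Fix the arm $a$, and write $h=h_a$, $L=L_a$ and $J=\lceil L\rceil$. Note that $T\le e^L/h$. Define $\theta_a<u_0<\dots<u_J<\theta_1$ by
\[
h(u_j,\theta_1)=\tfrac14e^{-j}h .
\]
The triangle inequality for $\sqrt h$ gives $h(\theta_a,u_j)\ge h/4$. Let $Z_n(u)=\ell_n(\theta_a)-\ell_n(u)$, computed from the rewards of arm $a$. A sample size $n\ge1$ is \emph{good} if, for these rewards,
\[
G_n(u_j)\le\gamma_j:=e^{-j}L^{-2}\qquad\text{for all }0\le j\le J,
\]
and \emph{bad} otherwise.

\paragraph{Step 1: Two Estimates on the Sampling Rule}
The rest of the proof uses the sampling rule only through the next two results. Both hold in the setting of Theorem \ref{thm:upper}.

\begin{theorem}[\textbf{Concentration}]\label{thm:conc}
Let $\theta<u$ be in $I$, and let $n\ge1/h(\theta,u)$, $z\ge0$ and $x\ge1$. Then
\[
\bP_\theta\Big(\ell_n(\theta)-\ell_n(u)\ge z,\ \ G_n(u)>x(1+z)^2e^{-z}\Big)\le\frac{16}{\kappa^2\sqrt x}.
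\]
\end{theorem}

\begin{proposition}\label{prop:opt}
Let $u<\theta_1$ be in $I$ and let $\eta=h(u,\theta_1)$. Then $\E[U(u)]\le C_\kappa\ln(\cL(\eta))/\eta$.
\end{proposition}

\paragraph{Step 2: Decomposition}
Each sample size of arm $a$ is followed by at most one draw of that arm. Let $\mathcal G_t$ be the event that $N_{a,t-1}$ is good. Then
\begin{equation}\label{eq:dec}
\E[N_{a,T}]\le1+\underbrace{\E[U(u_0)]}_{(A)}
+\underbrace{\sum_{t=K+1}^T\bP\big(a_t=a,\ \theta_{a,t}>u_0,\ \mathcal G_t\big)}_{(B)}
+\underbrace{\sum_{n\ge1}\bP(n\text{ is bad})}_{(C)} .
\end{equation}
Proposition \ref{prop:opt} gives $(A)\le C_\kappa\ln(L)/h$.

In $(B)$, the rounds with $\theta_{a,t}>u_J$ contribute at most $T\gamma_J\le1/h$. Let $j<J$. The draws are independent given the history, and on $\mathcal G_t$ we have $\bP(\theta_{a,t}\le u_{j+1}\mid\cH_{t-1})\ge1/2$. So, on $\mathcal G_t$,
\begin{align*}
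\bP\big(a_t=a,\ u_j<\theta_{a,t}\le u_{j+1}\mid\cH_{t-1}\big)
&\le\gamma_j\,\bP\big(\max_{b\ne a}\theta_{b,t}\le u_{j+1}\mid\cH_{t-1}\big)\\
&\le2\gamma_j\,\bP\big(\max_b\theta_{b,t}\le u_{j+1}\mid\cH_{t-1}\big).
\end{align*}
Summing over $t$ and $j$ and using Proposition \ref{prop:opt} again,
\[
(B)\le\frac1h+2\sum_{j<J}\gamma_j\,\E[U(u_{j+1})]\le\frac1h+\frac{C_\kappa J\ln L}{L^2h}\le\frac{C_\kappa}h .
\]

\paragraph{Step 3: From Bad Sample Sizes to Likelihood Ratios}
There are at most $4/h$ sizes $n<4/h$.

For $n\ge48L/h$, take $z=nh/4\ge12L$ and $x=e^{z/2}$. Since $z\ge36$,
\[
x(1+z)^2e^{-z}\le e^{-z/4}\le e^{-3L}\le\gamma_J .
\]
Applying \eqref{eq:chern} and Theorem \ref{thm:conc} at each $u_j$, we find
\[
\bP(n\text{ is bad})\le(J+1)\big(e^{-nh/8}+16\kappa^{-2}e^{-nh/16}\big).
\]
The sum over these $n$ is at most $C_\kappa Le^{-3L}/h\le C_\kappa/h$.

For $4/h\le n<48L/h$, take $z_j=j+12\ln L$ and $x=L^4$. Since $L\ge3$, we have $1+z_j\le L^3$, so $x(1+z_j)^2e^{-z_j}\le\gamma_j$. By Theorem \ref{thm:conc},
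\[
\bP\big(n\text{ is bad and }Z_n(u_j)\ge z_j\text{ for all }j\big)\le16(J+1)\kappa^{-2}L^{-2}.
\]
The sum over these $n$ is again at most $C_\kappa/h$. Therefore
\begin{equation}\label{eq:C}
(C)\le\E[\mathcal N]+C_\kappa/h,\qquad
\mathcal N=\#\{n\ge1:Z_n(u_j)<z_j\text{ for some }j\le J\}.
\end{equation}

\paragraph{Step 4: The Evidence at Wald's Stopping Time}
Let $\tau=\inf\{n:Z_n(\theta_1)\ge L\}$, so that $\E[\tau]=W_a$. Define the deficit
\[
\Delta=\max_{0\le j\le J}\big(j-Z_\tau(u_j)\big)_+ .
\]
We claim that $\E[\Delta]\le C\ln L$.

Fix $s\ge2$, let $n=\lceil(L+s)/h\rceil$, and consider the event $E_j=\{\tau\le n,\ Z_\tau(u_j)\le j-s\}$. The event $E_j\cap\{\tau=k\}$ depends on the first $k$ observations, and on it
\[
\ell_k(\theta_a)-\ell_k(u_j)\le j-s,\qquad
\ell_k(\theta_1)-\ell_k(u_j)=Z_k(u_j)-Z_k(\theta_1)\le j-s-L\le-1 .
\]
Changing measure and summing over $k\le n$ gives
\[
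\bP_{\theta_a}(E_j)\le e^{j-s}\,\bP_{u_j}(E_j),\qquad\bP_{\theta_1}(E_j)\le e^{-1}\,\bP_{u_j}(E_j).
\]
By \eqref{eq:hell}, the second inequality implies $\bP_{u_j}(E_j)\le\frac{13}4nhe^{-j}$. Inserted in the first, this gives
\[
\bP_{\theta_a}(E_j)\le4(L+s+1)e^{-s}.
\]
Also $\bP_{\theta_a}(\tau>n)\le e^{L/2-nh}\le e^{-s}$ by \eqref{eq:chern}. A union bound over $j$ yields $\bP(\Delta\ge s)\le CL^2e^{-s/2}$. Integrating the minimum of this bound and $1$ proves the claim.

\paragraph{Step 5: Making Up the Deficit}
Let $Z'_m(u)=Z_{\tau+m}(u)-Z_\tau(u)$. This function of $u$ is convex and vanishes at $\theta_a$. Hence $Z'_m(u_j)\ge Z'_m(u_0)$ for all $j$ whenever $Z'_m(u_0)\ge0$. It follows that
\[
\mathcal N\le\tau+\#\{m\ge0:Z'_m(u_0)<\Delta+12\ln L\}.
\]
The walk $Z'$ is independent of $\Delta$, and $h(\theta_a,u_0)\ge h/4$. So \eqref{eq:occ} and Step 4 give
\[
\E[\mathcal N]\le W_a+\frac4h\Big(\frac{\E[\Delta]}2+6\ln L+2\Big)\le W_a+\frac{C\ln L}h .
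\]
Combining this with \eqref{eq:dec} and \eqref{eq:C} proves the theorem. \qed

\section{The Sampling Distributions: Proofs of Theorem \ref{thm:conc} and Proposition \ref{prop:opt}}\label{sec:conc}

\paragraph{Step 1: Proof of Theorem \ref{thm:conc}}
For the likelihood-ratio rule, $\ell_n(\theta)-\ell_n(u)\ge z$ implies $\Lambda_n(u)\ge z$. Then $G_n(u)\le g(z)\le(1+z)^2e^{-z}$ by \eqref{eq:g}, and the event is empty.

For a balanced prior, (B3) gives $\pi[\theta,u]\ge\sqrt{\kappa/n}$. So there is $v\in(\theta,u]$ with
\[
\pi[\theta,v]=\delta:=\sqrt{\kappa/n}\;x^{-1/4},
\]
and (B3) gives $h(\theta,v)\le1/(n\sqrt x)$. By \eqref{eq:hell}, the event $\{\ell_n(\theta)-\ell_n(v)\ge1\}$ has $\bP_\theta$-probability at most $13/\sqrt x$. Outside this event, concavity gives $\ell_n\ge\ell_n(\theta)-1$ on $[\theta,v]$. Restricting the normalising integral of the posterior to that interval, we obtain
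\[
G_n(u)\le\frac{eX}\delta\,e^{\ell_n(u)-\ell_n(\theta)},\qquad X=\int_{w>u}e^{\ell_n(w)-\ell_n(u)}\,\pi(dw).
\]
The event of the theorem then forces $X>x\delta/e$. By \eqref{eq:right}, $\E_\theta[X]\le\kappa^{-3/2}n^{-1/2}$, so this has probability at most $e\kappa^{-2}x^{-3/4}$. Adding the two probabilities proves the theorem. \qed

\paragraph{Step 2: Reducing Proposition \ref{prop:opt} to an Odds Ratio}
From here on, $\ell_m$, $\Lambda_m$ and $G_m$ refer to the rewards of arm $1$. Let $O_m=(1-G_m(u))/G_m(u)$. On $\{N_{1,t-1}=m\}$, independence of the draws gives
\[
\bP\big(\max_b\theta_{b,t}\le u\mid\cH_{t-1}\big)
=O_m\,\bP\big(\theta_{1,t}>u\ge\max_{b\ne1}\theta_{b,t}\mid\cH_{t-1}\big)
\le O_m\,\bP(a_t=1\mid\cH_{t-1}).
\]
For each $m$, at most one round has $N_{1,t-1}=m$ and $a_t=1$. Hence, for any events $H_m$ determined by the first $m$ rewards of arm $1$,
\begin{equation}\label{eq:AG}
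\E[U(u)]\le T\,\bP\Big(\bigcup_mH_m^c\Big)+\sum_{m\ge1}\E\big[O_m\Ind_{H_m}\big].
\end{equation}

\paragraph{Step 3: The Likelihood-Ratio Rule}
Let $z\ge0$, $v<u$ and $E_v=\{\ell_m(v)-\ell_m(u)>z\}$. Markov's inequality gives $\bP_u(E_v)\le e^{-z}$. On $E_v$ we have
\[
\sum_{s\le m}S(y_s)<m\,\frac{F(u)-F(v)}{u-v}\le mF'(u),
\]
and therefore $\ell_m(\theta_1)-\ell_m(u)\le-m\KL(u,\theta_1)\le-2m\eta$. So $\bP_{\theta_1}(E_v)\le e^{-z-2m\eta}$. The events $E_v$ are nested open half-lines in $\sum_sS(y_s)$, and their union is $\{\Lambda_m(u)>z\}$. Thus
\begin{equation}\label{eq:Lam}
\bP_{\theta_1}(\Lambda_m(u)>z)\le e^{-z-2m\eta}.
\end{equation}
The function $1/g-1$ is increasing and vanishes at $0$, so
\[
\E[O_m]\le e^{-2m\eta}\int_0^\infty\Big(\frac1{g(z)}-1\Big)e^{-z}\,dz
=e^{-2m\eta}\Big(\int_0^\infty\frac{dz}{1+z+z^2/2}-1\Big)\le e^{-2m\eta}.
\]
Taking each $H_m$ to be the sure event in \eqref{eq:AG} gives $\E[U(u)]\le1/(2\eta)$.

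\paragraph{Step 4: Balanced Priors, Large Samples}
If $T\eta\le1$, then $U(u)\le1/\eta$ and we are done. Assume $T\eta>1$, and put $m_0=1/(\eta\cL(\eta))<T$.

Let $r=\pi[u,\theta_1]$, so that $r^2\ge\kappa\eta$ by (B3). Cut $[u,\theta_1]$ into three intervals of mass $r/3$, and let $V$ be the middle one. With $\Psi_m=\int_Ve^{\ell_m(v)}\pi(dv)$ we have
\[
O_m\le\frac1{\Psi_m}\int_{\theta\le u}e^{\ell_m(\theta)}\pi(d\theta),
\qquad
\frac1{\Psi_m}\le\frac9{r^2}\int_Ve^{-\ell_m(v)}\pi(dv),
\]
the second inequality by Cauchy--Schwarz. For $\theta\le u$, \eqref{eq:mgf} and (B1) now give
\begin{equation}\label{eq:ratio}
\E_{\theta_1}\Big[\frac{e^{\ell_m(\theta)}}{\Psi_m}\Big]\le\frac3r\exp\Big(-m\kappa\Big(\pi[\theta,u]+\frac r3\Big)\frac r3\Big).
\end{equation}
Integrating over $\theta$, and writing $c=\kappa^2\eta/9\le\kappa r^2/9$, we get
\[
\E[O_m]\le\frac{e^{-m\kappa r^2/9}}{m\kappa r^2/9}\le\frac{e^{-mc}}{mc}.
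\]
For $m>m_0$ we take $H_m$ to be the sure event. Splitting the sum at $m=1/\eta$,
\begin{equation}\label{eq:large}
\sum_{m>m_0}\E[O_m]\le\frac{1+\ln\cL(\eta)}c+\frac\eta{c^2}\le\frac{C_\kappa\ln\cL(\eta)}\eta .
\end{equation}

\paragraph{Step 5: Balanced Priors, Small Samples}
Group the sizes $m\le m_0$ into blocks $[N,2N)$, where $N\le m_0$ is a power of two. For one block, let
\[
R=\sqrt{\frac{1+\ln(T/N)}{\kappa N}} .
\]
For each integer $k\ge1$ for which it exists, let $\theta^{(k)}<u$ be the point with $\pi[\theta^{(k)},u]=kR$. For $m$ in the block, define
\[
H_m=\big\{\ell_m(\theta^{(k)})\le\ell_m(u)-k\ \text{ for all such }k\big\}.
\]

We first bound the probability that some $H_m$ fails. For $\theta<u$ and $d=(u-\theta)/2$, convexity gives $F(\theta_1-d)-F(\theta_1)\le F(u-d)-F(u)$. Hence
\[
\E_{\theta_1}\big[e^{(\ell_1(\theta)-\ell_1(u))/2}\big]=e^{F(\theta_1-d)-F(\theta_1)+(F(u)-F(\theta))/2}\le e^{-B(\theta,u)} .
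\]
So $\exp\big((\ell_m(\theta)-\ell_m(u))/2+mB(\theta,u)\big)$ is a nonnegative supermartingale started at $1$. By (B2), $NB(\theta^{(k)},u)\ge k^2(1+\ln(T/N))$. The maximal inequality gives
\[
\bP(H_m\text{ fails for some }m\text{ in the block})\le\sum_{k\ge1}e^{k/2-k^2(1+\ln(T/N))}\le\frac NT .
\]

Next we bound $O_m$ on $H_m$. By concavity, $\ell_m(\theta)\le\ell_m(u)-k$ for all $\theta\le\theta^{(k)}$. Summing over the shells $kR\le\pi[\theta,u]<(k+1)R$, each of mass at most $R$, we find
\[
\int_{\theta\le u}e^{\ell_m(\theta)}\pi(d\theta)\le\int_{\theta\le u,\ \pi[\theta,u]<R}e^{\ell_m(\theta)}\pi(d\theta)+Re^{\ell_m(u)} .
\]
The right side of \eqref{eq:ratio} is at most $3/r$, so $\E[O_m\Ind_{H_m}]\le6R/r$. The block therefore contributes to \eqref{eq:AG} at most
\[
N+\frac6{\kappa\sqrt\eta}\sqrt{N\big(1+\ln(T/N)\big)} .
\]
This expression increases with $N$ on $(0,T]$. The $i$-th block from the top, $i\ge0$, has $N\le2^{-i}m_0$, and $\ln(T/m_0)\le2\cL(\eta)$. All the blocks together thus contribute at most
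\[
2m_0+\frac C{\kappa\sqrt\eta}\sqrt{m_0\,\cL(\eta)}\le\frac C{\kappa\eta}.
\]
With \eqref{eq:large}, this proves Proposition \ref{prop:opt}. \qed

\section{Conclusions}

At a finite horizon, the cost of a suboptimal arm in a one-dimensional exponential family bandit is the expected sample size of Wald's test at level $1/(Th_a)$, up to the error in \eqref{eq:main}. Thompson Sampling achieves this cost without knowing the horizon or the two distributions. It does so with the Jeffreys prior when the Fisher information is log-concave, and with the likelihood-ratio rule in every family. The Lai--Robbins term is the approximation of this sample size that ignores the overshoot, and that approximation is not uniform over families.

Several questions remain. We have not optimised the absolute constant, and we do not determine the coefficient of the $\ln L_a$ term. Our two bounds differ by a term of order $\ln(K)/h_a$, which matters when the number of arms grows polynomially with $Th_a$. Finally, the likelihood-ratio rule is not defined as a posterior, and we do not know exactly which families admit a prior that attains the upper bound on the whole parameter space.

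\appendix

\section{Log-Concavity and Balance: Proofs of Lemmas \ref{lem:wald} and \ref{lem:bal}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:wald}]
Let $d=\theta'-\theta$, and abbreviate $\KL=\KL(\theta,\theta')$ and $B=B(\theta,\theta')$. The steps of $Z_n$ have mean $\KL$ and variance $d^2F''(\theta)$. Lorden's inequality \cite{Lorden} states that a random walk with i.i.d.\ steps $X$ of positive mean overshoots any level $z\ge0$ by at most $\E[X_+^2]/\E[X]$ in expectation. With Wald's identity it gives
\[
0\le W(z)-\frac z\KL\le1+\frac{d^2F''(\theta)}{\KL^2}.
\]
Taylor's formula gives
\[
\KL=\int_0^d(d-s)F''(\theta+s)\,ds,\qquad B=\frac12\int_0^d\min(s,d-s)F''(\theta+s)\,ds .
\]
Let $\psi(s)=(d-s)\varphi(\theta+s)$ on $[0,d]$, and $\psi(s)=0$ for $s>d$. This function is log-concave, so $\psi(0)\psi(s+t)\le\psi(s)\psi(t)$ for $s,t\ge0$. Integrating in $s$ and $t$,
\[
\psi(0)\int_0^d s\,\psi(s)\,ds\le\Big(\int_0^d\psi\Big)^2\le\KL^2 .
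\]
Since $\min(s,d-s)\le2s(d-s)/d$, we have $B\le(M/d)\int_0^d s\psi(s)\,ds$. Also $d^2F''(\theta)\le Md\,\psi(0)$. Hence $d^2F''(\theta)/\KL^2\le M^2/B\le M^2/h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bal}]
(a) For $x\in[\theta,v]$ and $y\in[v,w]$, log-concavity of $\varphi$ gives
\[
\sqrt{F''(x)F''(y)}\le MF''\big((x+y)/2\big).
\]
Integrate this, and substitute $s=(x+v)/2-\theta$ and $t=(y-v)/2$. The new domain lies inside the one in \eqref{eq:Gamma}, so $\pi[\theta,v]\,\pi[v,w]\le4M\,\Gamma(\theta,v,w)$. This gives (B1).

For (B2), let $v'$ cut $[\theta,v]$ into two parts of equal mass. By convexity of $F$ and the previous bound,
\[
2B(\theta,v)\ge\Gamma(\theta,v',v)\ge\frac{\pi[\theta,v]^2}{16M}.
\]
For (B3), note that $h(x,x+\epsilon)=(1+o(1))F''(x)\epsilon^2/8$ as $\epsilon\to0$, uniformly on compact sets. The triangle inequality along finer and finer partitions gives $\sqrt{8h(\theta,v)}\le\pi[\theta,v]$.

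(b) Choose $d>0$ such that $I+[-d,d]\subset\Theta$. On this compact set, $F''$ and the prior density are bounded above and away from zero. The integrand in \eqref{eq:Gamma} can be rewritten as $F''(v-s+t)$. So there is $c_1>0$ such that, for $\theta<v<w$ with $v\in I$,
\[
\Gamma(\theta,v,w)\ge c_1\min(d,v-\theta)\min(d,w-v),\qquad B(\theta,v)\ge c_1\min(d,v-\theta)^2 .
\]
Since $\pi$ is finite, there is $c_2$ with $\pi[\theta,v]\le c_2\min(d,v-\theta)$ and $\pi[v,w]\le c_2\min(d,w-v)$. This gives (B1) and (B2). If also $\theta\in I$, then $h(\theta,v)\le B(\theta,v)\le c_3(v-\theta)^2$ and $\pi[\theta,v]\ge c_4(v-\theta)$ for positive constants $c_3,c_4$, which gives (B3).
\end{proof}

\section{The Lower Bound: Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $h=h_a$, $L=L_a$ and $Z_n=\ell_n(\theta_a)-\ell_n(\theta_1)$, computed from the rewards of arm $a$. Let $\tau(\cdot)$ and $W(\cdot)$ refer to this walk. If $L\le\max\{3,\alpha\}$, then $W(L)\le4\alpha/h$ by \eqref{eq:W} and there is nothing to prove. So assume $L=\ln(Th)>\max\{3,\alpha\}$.

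\paragraph{Step 1: Choosing the Alternative}
For $\epsilon>0$ such that $\theta'=\theta_1+\epsilon(\theta_1-\theta_a)$ lies in $\Theta$, we have
\begin{equation}\label{eq:alt}
\ell_n(\theta_1)-\ell_n(\theta')=\epsilon Z_n+n\rho,\qquad
\rho=F(\theta')-F(\theta_1)-\epsilon\big(F(\theta_1)-F(\theta_a)\big)\ge0 .
\end{equation}
The quantity $\rho$ is continuous in $\epsilon$ and vanishes at $\epsilon=0$. If $\Theta$ has a finite upper endpoint, then $F$ tends to infinity there, by regularity and Fatou's lemma. We can therefore choose $\epsilon$ so that
\[
\max\{\epsilon,\rho/h\}=1/L .
\]
Let $h'=h(\theta_1,\theta')$ and $D=\max\{0,\ln(h/h')\}$. The change of measure in Step 3 loses $D$ from the threshold $L$, and $D$ can be large. The next step shows that in this case the walk makes large jumps, so that the loss costs few observations.

\paragraph{Step 2: Showing that $W(D)\le C\ln(L)/h$}
Let $y=D-\ln(156L^2)$. By \eqref{eq:W} it suffices to show $W(y)\le C/h$, and we may assume $y>2$. Then $h'=he^{-D}$.

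Let $n_0=\lceil2/h\rceil\le3/h$ and $E=\{Z_{n_0}>1\}$. By \eqref{eq:chern}, $\bP_{\theta_a}(E^c)\le e^{-3/2}\le1/4$. On $E$, \eqref{eq:alt} gives $\ell_{n_0}(\theta_1)-\ell_{n_0}(\theta')\ge\epsilon+n_0\rho\ge1/L$. So \eqref{eq:hell} yields
\[
\bP_{\theta_1}(E)\le13L^2n_0h'\le39L^2e^{-D}.
\]
Hence $\bP_{\theta_a}(1<Z_{n_0}\le y)\le e^y\,\bP_{\theta_1}(E)\le1/4$, and so $\bP_{\theta_a}(Z_{n_0}>y)\ge1/2$.

Let $Y=\min(Z_{n_0},y)$. Since $\E_{\theta_a}[e^{-Z_{n_0}}]=1$ and $x+e^{-x}-1\ge0$ for all $x$,
\[
\E_{\theta_a}[Y]=\E_{\theta_a}\big[Y+e^{-Z_{n_0}}-1\big]\ge\frac{y-1}2\ge\frac y4 .
\]
Cut the observations into blocks of length $n_0$, and truncate the increment of each block from above at $y$. The resulting walk is below $2y$ when it first reaches $y$. By Wald's identity this takes at most $8$ blocks on average. The original walk dominates the truncated one at the end of every block, so $W(y)\le8n_0\le24/h$.

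\paragraph{Step 3: Changing the Measure}
Let $\bP'$ refer to the instance in which $\theta_a$ is replaced by $\theta'$. There, arm $a$ is the only optimal arm, and every other arm $b$ has $\eta_b:=h(\theta_b,\theta')\ge h'\ge he^{-D}$. By hypothesis, $\E'[N_{b,T}]\le\cL(\eta_b)^\alpha/\eta_b$.

If $\eta_b\le h$, this is at most $L^\alpha e^D/h$. If $\eta_b=he^x$ with $x>0$, it is at most $(L+x)^\alpha e^{-x}/h\le L^\alpha/h$, because $\alpha\le L$. Writing $N=N_{a,T}$, we get $\E'[T-N]\le KL^\alpha e^D/h$.

Let $n_1=\lceil2L/h\rceil$. Then $n_1\le3L/h\le T/2$, and Markov's inequality gives
\[
\bP'(N\le n_1)\le2KL^\alpha e^{D-L}.
\]
Put $z=L-D-\ln(2KL^{\alpha+1})$ and $E'=\{N\le n_1,\ Z_N<z\}$. This event is determined by the history. By \eqref{eq:alt}, the log-likelihood ratio of the history between the two instances is $(1+\epsilon)Z_N+N\rho$. On $E'$ it is at most $z+4$, since $\epsilon Z_N\le1$ and $N\rho\le3$. Therefore
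\[
\bP(E')\le e^{z+4}\,\bP'(N\le n_1)\le e^4/L .
\]

\paragraph{Step 4: Conclusion}
Outside $E'$ we have $N\ge\min\{\tau(z),n_1\}$. By \eqref{eq:chern},
\[
\E\big[(\tau(z)-n_1)_+\big]\le\sum_{n\ge n_1}e^{L/2}(1-h)^n\le\frac1h .
\]
So $\E[N]\ge W(z)-1/h-n_1\bP(E')\ge W(z)-C/h$. Finally, \eqref{eq:W} and Step 2 give
\[
W(z)\ge W(L)-W(D)-W\big(\ln(2KL^{\alpha+1})\big)\ge W_a-C\,\frac{\alpha\ln L+\ln K}h .
\]
This proves the theorem. \qed

\section{The Jeffreys Prior with Exponential Rewards: Proof of Proposition \ref{prop:exp}}\label{app:exp}

Suppose that \eqref{eq:LR} holds on all two-armed instances. Then the regret is $o(T^b)$ for every $b>0$ on every such instance. Under this condition, Theorem 2 of \cite{LR} states that for every $\epsilon>0$ the suboptimal arm satisfies
\begin{equation}\label{eq:inprob}
\bP\Big(N_{2,T}\ge\frac{(1-\epsilon)\ln T}{\KL(\theta_2,\theta_1)}\Big)\longrightarrow1 .
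\end{equation}

Let arms $1$ and $2$ have rates $1$ and $2$. After $n$ rewards with sum $s$, the Jeffreys posterior of the rate is the Gamma distribution with shape $n$ and rate $s$. The arm with the smaller sampled rate is played.

Let $y$ be the first reward of arm $1$, and let $s_n$ be the sum of the first $n$ rewards of arm $2$. By the law of large numbers, $\inf_ns_n/n>0$ almost surely. Fix $c>0$ such that $\bP(\inf_ns_n/n\ge c)\ge1/2$.

Condition on all the rewards, and suppose that $\inf_ns_n/n\ge c$. While arm $1$ has a single observation, its sampled rate has a density bounded by $y$. The sampled rate of arm $2$ has mean $n/s_n\le1/c$. So in each such round, arm $1$ is played with probability at most $y/c$. If $y\le c/(2t)$, then with probability at least $1/2$ arm $2$ is played in all of the rounds $2,\dots,t+1$. Hence there is $c'>0$ such that
\[
\bP(N_{2,T}\ge t)\ge\tfrac14\big(1-e^{-c/(2t)}\big)\ge c'/t\qquad(1\le t\le T-1).
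\]
In the sum $\E[N_{2,T}]=\sum_{t\ge1}\bP(N_{2,T}\ge t)$, use \eqref{eq:inprob} for $t\le(1-\epsilon)\ln T/\KL(\theta_2,\theta_1)$, and the last bound for $(\ln T)^2\le t\le T-1$. Letting $\epsilon\to0$ gives
\[
\liminf_{T\to\infty}\frac{\E[N_{2,T}]}{\ln T}\ge\frac1{\KL(\theta_2,\theta_1)}+c',
\]
which contradicts \eqref{eq:LR}. \qed

\medskip
The step of \cite{KKM} that fails here is in its Appendix D. There, the posterior probability of a low draw for the optimal arm is bounded by a deterministic constant smaller than $1$. That probability is random, and in the example above it tends to $1$ as $y\to0$.

\end{document}
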